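# Minimax Boundaries for Moment-Based Random Effects Selection in Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how weak a random effect can be and still be selected when the random effects have only $r$ finite moments. The number of covariates is fixed, covariates and cluster sizes are bounded, and the moment design is nondegenerate. We first propose a truncated moment estimator with a data-driven threshold. It is selection consistent when the random effects have two moments and the within-subject products of errors have bounded variance. Under fourth moments its refit has the oracle normal limit. We then consider designs with finitely many random-effect design matrices, one of which has linearly dependent rows, and homoscedastic errors with six moments. Every effect falls into one of three types, according to how lines parallel to its coordinate axis meet the row spaces of the design. For $m$ subjects and $2\le r\le4$, the minimax selection boundaries of the three types, in terms of a truncated variance, are $m^{-1/2}$, $m^{-r/(r+4)}$ and $m^{-(r-2)/r}$. The first two are sharp in order and the third is sharp in its exponent.

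*Key words and phrases:* Hard thresholding, heavy tails, linear mixed model, minimax rate, variance component selection.

## 1. Introduction

Longitudinal and clustered responses are routinely analyzed with the linear mixed model of Laird and Ware (1982). For subject $i$ with $n_i$ measurements, the model is

$$Y_i=X_i\beta+Z_i\gamma_i+\varepsilon_i,\qquad i=1,\dots,m,\tag{1.1}$$

where $X_i$ is $n_i\times p$ and $Z_i$ is $n_i\times q$. The $\gamma_i$ are independent copies of a vector $\gamma=(\gamma_{(1)},\dots,\gamma_{(q)})^T$. The $\varepsilon_i$ are independent of each other and of the $\gamma_i$. Throughout, $p$ and $q$ are fixed and the covariates are nonrandom. The $l$th random effect is *important* unless $\gamma_{(l)}=0$ almost surely, and $S$ denotes the set of important effects.

Likelihood methods for selecting $S$, such as those of Bondell, Krishna, and Ghosh (2010) and Fan and Li (2012), are built on normal models. Ahn, Zhang, and Lu (2012) instead regressed products of residuals on products of covariates. Their main result, Theorem 4, gives selection consistency and asymptotic normality for a sandwich estimator. It assumes a nondegenerate moment design and finite variances for the residual products, which is a fourth-moment condition. Peng and Lu (2012) gave another moment-based procedure. Later guarantees also need at least four moments. Wu et al. (2017) assume four, as do Hermann and Holzmann (2021) for random coefficient regression. The finite-sample theory of Chen, Wang, and Yu (2026) assumes sub-Weibull tails. The last two papers allow growing dimension, which we do not consider.

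We ask what is achievable with fewer moments. Theorems 1 and 2 give selection consistency with two moments of $\gamma$, using a threshold computed from the data. They also give uniform rates under $r$ moments, and recover the oracle normal limit under four. Our main result, Theorem 3, concerns planned designs with finitely many matrices $Z_i$. Under conditions (C1), (C3) and (C4) below, it gives the minimax exponent for every such design, every effect and every $r\ge2$. Below four moments, designs that all identify the covariance matrix have three different exponents, and a geometric criterion decides which one applies. To our knowledge, neither the criterion nor these selection boundaries have appeared before.

Several ingredients are borrowed. Truncating heavy-tailed data before forming second moments follows Fan, Wang, and Zhu (2021). Calibrating the truncation by an empirical truncated fourth moment is close to Ke et al. (2019). One of our tests uses a smoothed loss of Huber (1964). The exponent $(r-2)/r$ is the familiar one for a mean with $r/2$ moments (Devroye et al. (2016)). The usual lower bound for a mean hides the signal in very rare large values, and does not apply to the bounded signal measure used here. Our lower bound uses the duality between measures with given projections and sums of ridge functions (Fishburn et al. (1990); Kemperman (1991)). It is related to the observation of Simons (1977) that marginals need not determine the mean of a sum of nonintegrable variables.

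Section 2 introduces the truncated estimator and Section 3 the selection procedure. Section 4 gives the minimax boundaries, Section 5 gives examples, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2. Truncated Moment-based Covariance Matrix Estimator

Let $Z_{ij}^T$ be the $j$th row of $Z_i$. Define $Z^*_{ijk}$ by $Z_{ij}^T\Sigma Z_{ik}=Z_{ijk}^{*T}\mathrm{vech}(\Sigma)$ for symmetric $\Sigma$, and put $A_m=m^{-1}\sum_i\sum_{j<k}Z^*_{ijk}Z^{*T}_{ijk}$. We use two conditions.

**(C1)** The $n_i$ and the entries of $X_i$ and $Z_i$ are bounded. For large $m$, the smallest eigenvalues of $m^{-1}\sum_iX_i^TX_i$ and $A_m$ are bounded away from zero.

**(C2)** $E\varepsilon_i=0$ and $E\varepsilon_{ij}\varepsilon_{ik}=0$ for $j\ne k$. The moments $E\varepsilon_{ij}^2$ and $E\varepsilon_{ij}^2\varepsilon_{ik}^2$, $j\ne k$, are bounded.

The eigenvalue conditions are those of Ahn, Zhang, and Lu (2012). Condition (C2) holds for independent centered errors with bounded variances, so it does not require fourth moments of the individual errors.

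Let $\widetilde\beta$ be the ordinary least squares estimator. Put $\eta_i=Z_i\gamma_i+\varepsilon_i$ and $\widetilde\eta_i=Y_i-X_i\widetilde\beta$. For a vector $x$, write $x^R=x\min(1,R/\|x\|)$. The estimator $\widetilde\Sigma(R)=[\widetilde\sigma_{jk}(R)]$ minimizes

$$\sum_{i=1}^m\sum_{j<k}\big(\widetilde\eta^R_{ij}\widetilde\eta^R_{ik}-Z_{ij}^T\Sigma Z_{ik}\big)^2\tag{2.1}$$

over symmetric matrices. The choice $R=\infty$ gives the loss of Ahn, Zhang, and Lu (2012).

Set $\omega=(\log m)^{1/2}$ and $\mathcal G=\{1,2,4,\dots\}\cap[1,m^{1/2}]$. With $v(R)=m^{-1}\sum_iE\|\eta_i^R\|^4$, define

$$B(R)=\frac{1+v(R)}{R^2}+\frac{\omega R^2}{m},\qquad \widehat B(R)=\frac{1+m^{-1}\sum_i\|\widetilde\eta_i^R\|^4}{R^2}+\frac{\omega R^2}{m}.$$

Fix $c_0>0$ with $c_0\|Z_i\|\le1/2$ for all $i$, and let $\Sigma(R)=E\{\gamma\gamma^TI(\|\gamma\|\le c_0R)\}$. The rows of $\Sigma(R)$ outside $S$ are zero.

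**Lemma 1.** *Suppose that (C1) and (C2) hold, $E\gamma=0$ and $E\|\gamma\|^2\le M$. There is a constant $C$ such that, with probability approaching 1, for all $R\in\mathcal G$,*

$$C^{-1}B(R)\le\widehat B(R)\le CB(R),\qquad\|\widetilde\Sigma(R)-\Sigma(R)\|\le CB(R).$$

*Moreover $P(\|\gamma\|>c_0R)\le CB(R)$. The constant and the convergence are uniform over models with the same bounds.*

## 3. Random Effects Selection by Thresholding

### 3.1. Data-driven hard thresholding

Let $\widehat R$ minimize $\widehat B$ over $\mathcal G$, and select

$$\widehat S=\{l:\widetilde\sigma_{ll}(\widehat R)>\omega\widehat B(\widehat R)\}.\tag{3.1}$$

We measure the strength of an effect by its truncated variance

$$s_l=\inf_{c\in\mathbb R}E\min\{(\gamma_{(l)}-c)^2,1\}.$$

It is positive exactly when $\gamma_{(l)}$ is not constant, and it equals the variance when $|\gamma_{(l)}|\le1/2$. Unlike the variance, it cannot be inflated by values too rare to be observed.

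**Theorem 1 (Uniform Selection Consistency).** *Let $2\le r\le4$. Suppose that (C1) and (C2) hold, $E\gamma=0$, $E\|\gamma\|^r\le M$ and $\sup_iE\|\varepsilon_i\|^r\le M$. Put $\rho_m=m^{-(r-2)/r}\log m$ if $r>2$, and $\rho_m=(\log m)^{-1/3}$ if $r=2$. Then, uniformly over these models,*

$$P\big(\{l:s_l\ge\rho_m\}\subset\widehat S\subset S\big)\to1.$$

The rule (3.1) uses neither $r$ nor $M$.

### 3.2. Refitted estimator

Let $\widehat\Sigma$ minimize (2.1), with $R=\infty$, over symmetric matrices that vanish outside $\widehat S\times\widehat S$. The oracle estimator uses $S$ in place of $\widehat S$. Write $\Sigma_o=E\gamma\gamma^T$, $\kappa_o=\mathrm{vech}(\Sigma_o)$ and $\widehat\kappa=\mathrm{vech}(\widehat\Sigma)$. A subscript $S$ restricts to the coordinates indexed by $S\times S$.

**Theorem 2 (Selection Consistency and Asymptotic Normality).** *Suppose that (C1) and (C2) hold, and that $\gamma$ has a fixed law with mean zero and $E\|\gamma\|^2<\infty$.*

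(a) *With probability approaching 1, $\widehat S=S$ and $\widehat\Sigma$ equals the oracle estimator. Also $\widehat\Sigma\to\Sigma_o$ in probability.*

(b) *Suppose further that $E\|\gamma\|^4<\infty$ and that the variables $\varepsilon_{ij}^2$ and $\varepsilon_{ij}^2\varepsilon_{ik}^2$, $j\ne k$, are uniformly integrable. If $A_{m,S}\to A_S$ and $m^{-1}\sum_i\mathrm{cov}(\sum_{j<k}Z^*_{ijk,S}\eta_{ij}\eta_{ik})\to B_S$, then*

$$m^{1/2}(\widehat\kappa_S-\kappa_{o,S})\to N(0,A_S^{-1}B_SA_S^{-1})\quad\text{in distribution}.$$

The delta method gives the corresponding limit for the standard deviations of the important effects. If the $S\times S$ block of $\Sigma_o$ is nonsingular, then $\widehat\Sigma$ is positive semi-definite with probability approaching 1.

## 4. Minimax Selection Boundaries

### 4.1. Three types of random effects

We now assume a planned design.

**(C3)** Each $Z_i$ is one of the fixed matrices $Z^{(1)},\dots,Z^{(K)}$. The fraction of subjects in each of these $K$ groups is bounded away from zero.

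**(C4)** $E\varepsilon_i=0$, $\mathrm{var}(\varepsilon_i)=\sigma^2I$ and $E\|\varepsilon_i\|^6\le M$. Some $Z^{(a)}$ has linearly dependent rows.

The last requirement serves only to estimate $\sigma^2$. It can be met by duplicating one measurement in one group, which changes no row space.

Let $V_a\subset\mathbb R^q$ be the row space of $Z^{(a)}$, let $W=\bigcup_aV_a$, and let $e_l$ be the $l$th unit vector. Give a point $w\in W$ *multiplicity* 2 if $e_l\in\sum_{a:\,w\in V_a}V_a$, and multiplicity 1 otherwise. The $l$th effect is of

- **type 0** if $e_l\in W$;
- **type 1** if $e_l\notin W$ and some line parallel to $e_l$ meets $W$ in points of total multiplicity at least 3;
- **type 2** otherwise.

An effect of type 0 is observed directly, up to noise, in some group. For an effect of type 1, a convex function of linear growth can be compared across groups. For an effect of type 2, we show that no valid comparison has growth of order below two.

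### 4.2. Theoretical properties

For $r>1$, let $\mathcal P_r$ consist of the models with arbitrary $\beta$, errors as in (C4), $E\gamma=0$ and $E\|\gamma\|^r\le1$. Let $\mathcal P_0$ place no restriction on the law of $\gamma$. The minimax error in deciding whether to select the $l$th effect is

$$\mathcal E_m(r,\rho)=\inf_{\psi}\Big\{\sup_{\mathcal P_r:\ \gamma_{(l)}=0}P(\psi=1)+\sup_{\mathcal P_r:\ s_l\ge\rho}P(\psi=0)\Big\},$$

where the infimum is over all tests.

**Theorem 3 (Minimax Selection Boundary).** *Suppose that (C1), (C3) and (C4) hold, and let $r\ge2$. Put*

$$\theta=\begin{cases}1/2&\text{for type 0},\\ \min\{1/2,\ r/(r+4)\}&\text{for type 1},\\ \min\{1/2,\ (r-2)/r\}&\text{for type 2}.\end{cases}$$

(a) *If $\theta>0$ and $m^\theta\rho_m\to\infty$, then $\mathcal E_m(r,\rho_m)\to0$.*

(b) *If the effect is of type 0 or 1, or if $r\ge4$, then $m^\theta\rho_m\to0$ implies $\mathcal E_m(r,\rho_m)\to1$. In the remaining case, $\mathcal E_m(r,\rho_m)\to1$ whenever $m^{\theta+\delta}\rho_m\to0$ for some $\delta>0$.*

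With three moments the exponents are $1/2$, $3/7$ and $1/3$. With two they are $1/2$, $1/3$ and $0$. So for a type 2 effect with only a variance bound, no polynomial rate is possible, although Theorem 1 gives a logarithmic one.

The lower bounds hold with known $\beta$ and known normal errors. They persist when all the other effects are required to have strength bounded away from zero. Hence exact recovery of $S$ is governed by the smallest exponent among the $q$ effects. If some effect is of type 2, the rule (3.1) attains that exponent without knowing $r$. The tests in (a) are explicit, but they may use $r$ and $\rho_m$.

The types also differ when $\Sigma_o$ does not exist.

**Theorem 4 (Infinite Variance).** *Suppose that (C1), (C3) and (C4) hold.*

(a) *For type 0, $m^{1/2}\rho_m\to\infty$ implies $\mathcal E_m(0,\rho_m)\to0$.*

(b) *For type 1 and $1<r<2$, $m^{(r-1)/(r+1)}\rho_m\to\infty$ implies $\mathcal E_m(r,\rho_m)\to0$. For the design of Example 3 below, $m^{(r-1)/(r+1)}\rho_m\to0$ implies $\mathcal E_m(r,\rho_m)\to1$.*

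(c) *For type 2 and each $r<2$, there are two symmetric laws of $\gamma$ with finite $r$th moments that give the same distribution of the data. The $l$th effect is important under one law and not under the other.*

Part (c) shows that the exponent 2 in the moment assumption of Theorem 2 cannot be lowered, for any procedure.

## 5. Examples

In Examples 1 and 2, a duplicate measurement in one group supplies the rank requirement in (C4).

**Example 1.** (Cubic Growth Curve) Let the rows of $Z_i$ be $(1,t,t^2,t^3)$. There are five distinct times, each subject is seen at $n\in\{2,3,4\}$ of them, and all subsets of size $n$ are used.

The matrix $A_m$ is nondegenerate. Indeed, let $Z$ be the full $5\times4$ design and suppose that $Z\Sigma Z^T$ is diagonal. The null vector of $Z^T$ has no zero entry, so $Z\Sigma Z^T=0$ and $\Sigma=0$.

Consider the cubic coefficient. For $n=4$ it is of type 0. For $n=3$ the $V_a$ are ten distinct hyperplanes not containing $e_4$, so it is of type 1.

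For $n=2$, project along $e_4$ and note that any three of the vectors $(1,t,t^2)$ are independent. A line parallel to $e_4$ that lies above a multiple of one of them meets $W$ once. Any other such line meets only spaces $V_a$ with disjoint pairs of times, and hence at most two spaces. The cubic coefficient is therefore of type 2.

**Example 2.** (Generic Designs) Let the $Z^{(a)}$ be generic $n\times q$ matrices, with $n\ge2$ and $K\ge q(q+1)/2$. If $n\ge q$, every effect is of type 0. Otherwise each $V_a$ is the graph of a generic linear functional over a generic $n$-dimensional subspace of $e_l^\perp$. Three such subspaces share a nonzero vector exactly when $3n>2(q-1)$. Thus every effect is of type 1 if $2(q-1)/3<n<q$, and of type 2 if $n\le2(q-1)/3$.

**Example 3.** (Subject-level Covariate) Let $q=2$, and let $Z^{(a)}$ have $n\ge2$ identical rows $(1,z_a)$, with $K\ge3$ distinct values $z_a\in[-1,1]$. The points $(1,z_a)$ lie on a line parallel to $e_2$, so the slope ($l=2$) is of type 1.

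## 6. Discussion

With four moments, all designs covered by Theorem 3 have the root-$m$ boundary. With fewer, nondegeneracy of $A_m$ no longer determines how well effects can be selected. In Example 1 with finite variances, a third visit changes the boundary for the cubic coefficient from subpolynomial to $m^{-1/3}$.

Some questions are not settled here. For type 2 and $r<4$, the upper and lower bounds may differ by a factor $m^{o(1)}$. For type 1 and $1<r<2$, we prove sharpness only for Example 3, and we do not treat $r\le1$. The classification requires finitely many design matrices, although Theorems 1 and 2 do not.

## Appendix

Below, $c$ and $C$ are positive constants that may change between occurrences. Stochastic orders are uniform over the relevant class of models.

**Proof of Lemma 1.** Let $E_i=\{\|\gamma_i\|\le c_0R,\ \|\varepsilon_i\|\le R/2\}$. We first show that

$$\frac1m\sum_iP(E_i^c)\le C\,\frac{1+v(R)}{R^4}.\tag{A.1}$$

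Apply the eigenvalue bound on $A_m$ to $\mathrm{vech}(xx^T)$ for a unit vector $x$. Since the covariates are bounded, there is $c_1>0$, independent of $x$, such that $\|Z_ix\|\ge c_1$ for at least $c_1m$ subjects. Hence

$$m^{-1}\sum_iP(\|Z_i\gamma\|>c_0c_1R)\ge c_1P(\|\gamma\|>c_0R).$$

Put $t=R\min(c_0c_1/2,1/4)$. For $R$ above a constant, both $\|Z_i\gamma\|$ and $\|\varepsilon_i\|$ are at most $t$ with probability at least $1/2$. By independence,

$$P(\|\eta_i\|>t)\ge\tfrac12\max\{P(\|Z_i\gamma\|>2t),\,P(\|\varepsilon_i\|>2t)\}.$$

As $v(R)\ge t^4m^{-1}\sum_iP(\|\eta_i\|>t)$, (A.1) follows. It is trivial for bounded $R$. It also gives the stated bound on $P(\|\gamma\|>c_0R)$.

For $j\ne k$, write $\eta_{ij}\eta_{ik}=Z_{ij}^T\gamma_i\gamma_i^TZ_{ik}+\xi_{ijk}$. By (C2), $E\xi_{ijk}=0$ and $E\xi_{ijk}^2\le C$. No truncation occurs on $E_i$, so the Cauchy–Schwarz inequality gives

$$|E\eta^R_{ij}\eta^R_{ik}-Z_{ij}^T\Sigma(R)Z_{ik}|\le CR^2P(E_i^c)+CP(E_i^c)^{1/2}\le C\{R^2P(E_i^c)+R^{-2}\}.$$

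By (A.1), the average over $i$ is at most $C\{1+v(R)\}/R^2$.

The independent vectors $\sum_{j<k}Z^*_{ijk}\eta^R_{ij}\eta^R_{ik}$ are bounded by $CR^2$, and their average second moment is at most $Cv(R)$. By Bernstein's inequality, outside an event of probability $Ce^{-\omega}$, their average is within

$$C\{(v(R)\omega/m)^{1/2}+R^2\omega/m\}\le CB(R)$$

of its mean. In the same way, $m^{-1}\sum_i\|\eta_i^R\|^4$ is within $v(R)/2+CR^4\omega/m$ of $v(R)$. Since $|\mathcal G|e^{-\omega}\to0$ and $\|A_m^{-1}\|\le C$, the lemma holds with $\eta_i$ in place of $\widetilde\eta_i$.

Finally, $\Delta=\max_i\|\widetilde\eta_i-\eta_i\|=O_p(m^{-1/2})$, and the map $x\mapsto x^R$ is 1-Lipschitz. Replacing $\eta_i$ by $\widetilde\eta_i$ changes each product by at most $\Delta(2\|\eta_i\|+\Delta)$. It therefore changes the estimator by $O_p(m^{-1/2})$, uniformly in $R$. This is negligible because $B(R)\ge2(\omega/m)^{1/2}$. When $\Delta\le1$, the replacement changes $1+m^{-1}\sum_i\|\eta_i^R\|^4$ by a factor of at most 9. ∎

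**Proof of Theorem 1.** We work on the event of Lemma 1, with $m$ large. If $l\notin S$, then $\widetilde\sigma_{ll}(\widehat R)\le C\widehat B(\widehat R)<\omega\widehat B(\widehat R)$, so $l$ is not selected. For every $l$,

$$\Sigma(R)_{ll}\ge s_l-P(\|\gamma\|>c_0R).\tag{A.2}$$

Also $\widehat B(\widehat R)\le C\min_{\mathcal G}B$. Thus $l$ is selected whenever $s_l>C\omega\min_{\mathcal G}B$.

For $r>2$ we have $v(R)\le CR^{4-r}$. Taking $R\asymp(m/\omega)^{1/r}$ gives $\min B\le C(\omega/m)^{(r-2)/r}$.

For $r=2$, use $\sum_{R\in\mathcal G}R^{-2}\min(x,R)^4\le Cx^2$. The sum of $B(R)$ over $R\in\mathcal G$ with $R\le m^{1/4}$ is then bounded, and so $\min B\le C/\log m$.

In both cases $\omega\min B=o(\rho_m)$. ∎

**Proof of Theorem 2.** For a fixed centered law, $s_l>0$ for all $l\in S$. Theorem 1 with $r=2$ gives $P(\widehat S=S)\to1$. On this event,

$$\widehat\kappa_S-\kappa_{o,S}=A_{m,S}^{-1}\frac1m\sum_i\sum_{j<k}Z^*_{ijk,S}\{Z_{ij}^T(\gamma_i\gamma_i^T-\Sigma_o)Z_{ik}+\xi_{ijk}\}+O_p(m^{-1}).$$

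The remainder consists of terms quadratic in $\widetilde\beta-\beta$, and of products of $\widetilde\beta-\beta$ with averages of the $\eta_i$ with bounded weights.

The matrices $\gamma_i\gamma_i^T-\Sigma_o$ are iid, integrable and centered, and their weights are bounded. The $\xi_{ijk}$ have bounded variance. The weak law of large numbers gives (a). Under the assumptions of (b), the squared subject-level summands are uniformly integrable, and the Lindeberg central limit theorem applies. ∎

**Proof of the upper bounds in Theorems 3 and 4.** Since $\mathcal P_r\subset\mathcal P_4$ for $r>4$, we may take $r\le4$. Let $\rho_*$ be the claimed rate. For each type we construct a statistic $T$ such that $T=O_p(\rho_*)$ if $\gamma_{(l)}=0$, and $T\ge c\rho_m-O_p(\rho_*)$ if $s_l\ge\rho_m$. When $\rho_m/\rho_*\to\infty$, the test $T>(\rho_m\rho_*)^{1/2}$ then has vanishing errors.

Choose $a$ and a unit vector $b$ with $Z^{(a)T}b=0$, and regress $b^TY_i$ on $X_i^Tb$ within group $a$. The mean squared residual $\widehat\sigma^2$ does not involve the $\gamma_i$, and $\widehat\sigma^2=\sigma^2+O_p(m^{-1/2})$.

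*Type 2.* Take $R=m^{1/r}$ and $T=\widetilde\sigma_{ll}(R)$. Repeat the proof of Lemma 1 for this single $R$, with Chebyshev's inequality in place of Bernstein's. This gives $T=\Sigma(R)_{ll}+O_p(R^{2-r})$. Now apply (A.2).

*Type 0.* Write $e_l=Z^{(a)T}b$, and let group $a$ have $m_a$ subjects. Regress $b^TY_i$ on $X_i^Tb$ within this group, and let $\Pi$ be the residual projection. Let $g$ and $\zeta$ be the vectors with entries $e_l^T\gamma_i$ and $b^T\varepsilon_i$. Put

$$T=\|\Pi(g+\zeta)\|^2/m_a-\widehat\sigma^2\|b\|^2.$$

If $g=0$, then $T=O_p(m^{-1/2})$. Given $g$, the variable $g^T\Pi\zeta$ is centered with variance at most $C\|\Pi g\|^2$. Hence $T\ge\|\Pi g\|^2/(2m_a)-O_p(m^{-1/2})$.

Form $\lfloor m_a/(p+1)\rfloor$ disjoint blocks of $p+1$ subjects. Each block supports a unit vector $u$ orthogonal to the regressors, and $\|\Pi g\|^2\ge\sum_u(u^Tg)^2$. Some entry of $u$ has square at least $1/(p+1)$. Conditioning on the other entries of $g$ gives $E\min\{(u^Tg)^2,1\}\ge s_l/(p+1)$. These bounded variables are independent and $m\rho_m\to\infty$. So $\|\Pi g\|^2\ge cm\rho_m$ with probability approaching 1. No moment of $\gamma$ was used.

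*Type 1.* Let $\phi$ be a smooth even convex function with $\phi(s)=s^2$ on $[-1,1]$ and $\phi''=0$ outside $[-2,2]$. For $R\ge1$ put $\phi_R(s)=R^2\phi(s/R)$. Then

$$|\phi_R'(s)|\le C\min(|s|,R),\qquad|\phi_R''|\le C,\qquad|\phi_R'''|\le C/R.$$

The definition of type 1 gives two cases. In the first, $W$ contains $w$, $w+t_1e_l$ and $w+t_2e_l$ with $t_1<0<t_2$. Choose positive weights with $\pi_1+\pi_2=1$ and $\pi_1t_1+\pi_2t_2=0$, and set

$$F(x)=\pi_1\phi_R(w^Tx+t_1x_l)+\pi_2\phi_R(w^Tx+t_2x_l)-\phi_R(w^Tx).$$

In the second, $W$ contains $w$ and $w+t_1e_l$ with $t_1\ne0$, and $e_l=\sum_{a:\,w\in V_a}u_a$ with $u_a\in V_a$. Set

$$F(x)=\phi_R(w^Tx+t_1x_l)-\phi_R(w^Tx)-t_1\sum_a(u_a^Tx)\,\phi_R'(w^Tx).$$

In both cases $F\ge0$ by convexity, and $F(x)=0$ if $x_l=0$. Moreover $F(x)$ is a fixed positive multiple of $x_l^2$ when $\|x\|\le cR$. Hence $EF(\gamma)=0$ if $\gamma_{(l)}=0$, and in general

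$$EF(\gamma)\ge cs_l-CR^{-r}.\tag{A.3}$$

The function $F$ is a fixed linear combination of terms $G(b^TZ^{(a)}x,\,b'^TZ^{(a)}x)$, where $G(s,t)$ is $\phi_R(s)$ or $t\phi_R'(s)$. We estimate the expectation of such a term by averaging $G(b^T\widetilde\eta_i,b'^T\widetilde\eta_i)$ over group $a$ and subtracting $\widehat\sigma^2\|b\|^2$ or $2\widehat\sigma^2b^Tb'$, respectively. Let $T$ be the same linear combination of these estimates.

To bound the bias, put $s=b^TZ^{(a)}\gamma$, $t=b'^TZ^{(a)}\gamma$, $\zeta=b^T\varepsilon_i$ and $\zeta'=b'^T\varepsilon_i$. Let $J=I(|s|>R/2)+I(|\zeta|>R/2)$. Since $\phi_R$ is quadratic on $[-R,R]$, Taylor's theorem gives

$$\begin{aligned}
|\phi_R(s+\zeta)-\phi_R(s)-\phi_R'(s)\zeta-\zeta^2|&\le C\zeta^2J,\\
|\phi_R'(s+\zeta)-\phi_R'(s)-2\zeta|&\le C|\zeta|J,\\
|\phi_R'(s+\zeta)-\phi_R'(s)-\phi_R''(s)\zeta|&\le C\zeta^2J/R.
\end{aligned}$$

Multiply the second inequality by $|\zeta'|$ and the third by $|t|$, and take expectations. The errors are centered and independent of $(s,t)$. Their sixth moments give $E\{\|\varepsilon_i\|^2I(|\zeta|>R/2)\}\le CR^{-4}$. Also $P(|s|>R/2)\le CR^{-r}$ and $E\{|t|I(|s|>R/2)\}\le CR^{1-r}$. With the true $\beta$ and $\sigma^2$, the bias is therefore $O(R^{-r})$.

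Next, $|G(b^T\eta_i,b'^T\eta_i)|\le C\min(\|\eta_i\|^2,R\|\eta_i\|)$. For $2\le r\le4$ its second moment is at most $CR^{4-r}$, so the sampling error is $O_p\{(R^{4-r}/m)^{1/2}\}$. We then take $R=m^{1/(r+4)}$.

For $1<r<2$ we use the inequality $E|\sum U_i|^r\le2\sum E|U_i|^r$ for independent centered variables (von Bahr and Esseen (1965)). It bounds the sampling error by $O_p(Rm^{1/r-1})$. We then take $R=m^{(r-1)/\{r(r+1)\}}$.

In both ranges the sampling error is $O_p(R^{-r})$, and $R^{-r}=\rho_*$. The gradient of $G$ is bounded by $C(|s|+|t|)$, and $\widetilde\beta-\beta=O_p(m^{-\min(1/2,\,1-1/r)})$. Estimating $\beta$ and $\sigma^2$ thus adds $O_p(\rho_*)$. We obtain $T=EF(\gamma)+O_p(\rho_*)$, and (A.3) finishes the proof. ∎

The lower bound for type 2 rests on two lemmas. Let $H=\{x:x_l=0\}$ and $N_a=\ker Z^{(a)}=V_a^\perp$. For finite signed measures on $\mathbb R^q$, write $\lambda\equiv\lambda'$ if their images under every $Z^{(a)}$ agree.

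For $A\subset\{1,\dots,K\}$, let $\mathcal R_A$ be the space of sums $\sum_{a\in A}f_a$, where $f_a:\mathbb R^q\to\mathbb R$ is invariant under translation by $N_a$. No measurability is required. By linear algebra, $f\in\mathcal R_A$ if and only if $\int f\,d\lambda=0$ for every finitely supported $\lambda$ whose images under $Z^{(a)}$, $a\in A$, vanish. In particular, $\mathcal R_A$ is closed under pointwise limits of nets. We write $\mathcal R$ when $A=\{1,\dots,K\}$.

**Lemma 2.** *Let the $l$th effect be of type 2, and let $0<\alpha<2$. If $f\in\mathcal R$ vanishes on $H$ and $0\le f(x)\le1+|x_l|^\alpha$ for all $x$, then $f=0$.*

**Proof.** Call such a function admissible, and suppose that a nonzero one exists. Put $L_a=N_a\cap H$. Choose a nonzero admissible $f$ for which the set $A=\{a:f\text{ is invariant under }L_a\}$ is maximal.

*Step 1: $f\in\mathcal R_A$.* Fix $a\notin A$. Abelian groups are amenable (Day (1957)). That is, there is a net of finitely supported probability measures $p_\iota$ on $L_a$ such that $\|\delta_h*p_\iota-p_\iota\|_1\to0$ for every $h\in L_a$.

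The function $f$ is bounded on each translate of $H$. By Tychonoff's theorem, $f*p_\iota$ converges pointwise along a subnet. The limit is admissible, and it is invariant under $L_b$ for every $b\in A\cup\{a\}$. By maximality it is zero.

If $f\in\mathcal R_{A'}$ with $a\in A'$, then $f-f*p_\iota\in\mathcal R_{A'\setminus\{a\}}$, because the summand $f_a$ cancels. Passing to the limit gives $f\in\mathcal R_{A'\setminus\{a\}}$. We remove the indices outside $A$ one at a time and obtain $f\in\mathcal R_A$. In particular, $A$ is nonempty.

*Step 2: at most two classes.* Since $e_l\notin V_a$, there is $d_a\in N_a$ with $l$th coordinate 1, and $N_a=L_a+\mathbb Rd_a$. Let $L=\sum_{a\in A}L_a$, so that $f$ is invariant under $L$. Partition $A$ according to the class of $d_a$ modulo $L$.

Choose $t\in L^\perp$ such that $t^Td_a$ takes different values on different classes. The point $w_a=t-(t^Td_a)e_l$ is orthogonal to both $L_a$ and $d_a$, so $w_a\in V_a$. Thus the line $t+\mathbb Re_l$ contains a distinct point of $W$ for each class. As the effect is of type 2, there are at most two classes.

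*Step 3: one class.* Fix $x$ with $x_l=y$, and put $\Delta_hf=f(\cdot+h)-f$. Step 1 gives $\prod_{a\in A}\Delta_{yd_a}f=0$. By $L$-invariance, $\Delta_{yd}^{|A|}f=0$, where $d$ is any one of the $d_a$. Hence $j\mapsto f\{x+(j-1)yd\}$ is a polynomial on $\mathbb Z$. It is nonnegative, it is $O(|j|^\alpha)$, and it vanishes at $j=0$. Since $\alpha<2$, it is identically zero. Taking $j=1$ gives $f(x)=0$.

*Step 4: two classes $A_1$ and $A_2$.* Each of the two points found in Step 2 must have multiplicity 1. Therefore $e_l\notin\sum_{a\in A_j}V_a$, and there is $g_j\in\bigcap_{a\in A_j}N_a$ with $l$th coordinate 1. By Step 1, $f$ is the sum of a function invariant along $g_1$ and a function invariant along $g_2$. For $y=x_l$ this gives

$$f(x)+f(x-yg_1-yg_2)=f(x-yg_1)+f(x-yg_2)=0,$$

because the last two arguments lie in $H$. Since $f\ge0$, we get $f(x)=0$.

In both cases $f=0$, a contradiction. ∎

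**Lemma 3.** *Let the $l$th effect be of type 2, and let $1\le\alpha<2$. There are symmetric probability measures $\mu\equiv\nu$ with finite $\alpha$th moments such that $\mu(H)=1$ and $\nu(\{e_l,-e_l\})>0$.*

**Proof.** On finitely supported signed measures, define the sublinear functional

$$N(\lambda)=\inf\Big\{\int_{H^c}(1+|x_l|^\alpha)\,d(\lambda')^+:\ \lambda'\equiv\lambda,\ \lambda'\text{ finitely supported}\Big\}.$$

By the Hahn–Banach theorem there is a linear functional $\Lambda\le N$ with $\Lambda(\delta_{e_l})=N(\delta_{e_l})$. Put $f(x)=\Lambda(\delta_x)$.

If $\lambda\equiv0$, then $N(\pm\lambda)=0$ and so $\Lambda(\lambda)=0$. Hence $f\in\mathcal R$. Also $-f(x)\le N(-\delta_x)=0$ and $f(x)\le(1+|x_l|^\alpha)I(x\notin H)$. Lemma 2 gives $f=0$, so $N(\delta_{e_l})=0$.

Consequently there are finitely supported measures $D\ge0$ and $\nu_1\ge0$, and a finitely supported signed measure $\tau$ on $H$, such that

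$$\delta_{e_l}+\nu_1\equiv D+\tau,\qquad\int(1+|x_l|^\alpha)\,dD\le\tfrac12.\tag{A.4}$$

We iterate (A.4), as in the construction of a perpetuity (Vervaat (1979)). Define $x\circ z=x-x_le_l+x_lz$. This product is associative and has identity $e_l$. We use the same symbol for the induced convolution of measures. For fixed $x$, the map $z\mapsto x\circ z$ is a dilation followed by a translation. It preserves the relation $\equiv$ and maps $H$ into $H$.

Convolve (A.4) on the left with $D^{\circ j}$ and sum over $j\ge0$. The measure $\Gamma=\sum_{j\ge0}D^{\circ j}$ is finite, and the sum telescopes to

$$\delta_{e_l}+\Gamma\circ\nu_1+\Gamma\circ\tau^-\equiv\Gamma\circ\tau^+.\tag{A.5}$$

Both sides are nonnegative measures of the same mass, and the right side is carried by $H$.

It remains to bound the moments. For points in the finite supports above,

$$\|x^{(1)}\circ\cdots\circ x^{(j)}\circ z\|^\alpha\le C(j+1)\sum_{k=0}^j|x_l^{(1)}\cdots x_l^{(k)}|^\alpha.$$

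By (A.4), each term of the last sum has integral at most $2^{-j}$ with respect to $D^{\otimes j}$. Both sides of (A.5) therefore have $\alpha$th moment at most $C\sum_j(j+1)^22^{-j}<\infty$. Normalizing them and averaging with their reflections under $x\mapsto-x$ gives $\nu$ and $\mu$. ∎

**Proof of the lower bounds in Theorems 3 and 4.** Theorem 4(c) follows at once from Lemma 3.

For the other bounds, fix $\beta$ and normal errors with a positive variance allowed by (C4). Write $\rho=\rho_m\to0$. We construct symmetric laws $P_0$ and $P_1$ of $\gamma$ with $r$th moments at most 1, such that $P_0(H)=1$, $P_1(H)\ge1/2$ and $P_1(|x_l|\ge1)\ge4\rho$.

Treating the centers $|c|\le1/2$ and $|c|>1/2$ separately shows that $s_l\ge\rho$ under $P_1$ when $\rho\le1/8$. To conclude that $\mathcal E_m\to1$, it suffices that the chi-square divergence or the total variation distance between the two laws of each $Y_i$ is uniformly $o(1/m)$.

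*All types.* Let $P_0=\delta_0$ and $P_1=(1-4\rho)\delta_0+2\rho(\delta_{e_l}+\delta_{-e_l})$. The errors are normal, so the chi-square divergence is $O(\rho^2)$. This is $o(1/m)$ if $\rho=o(m^{-1/2})$, which settles type 0 and the case $r\ge4$.

*Type 1.* Let $\xi$ be standard normal on $H$, let $U$ be a random sign, and let $I$ be Bernoulli$(4\rho)$, all independent. Put $R=(c/\rho)^{1/r}$. Take $\gamma=IR\xi$ under $P_0$ and $\gamma=I(R\xi+Ue_l)$ under $P_1$. The moment bound holds for small $c$.

Since $e_l\notin V_a$, there is $d_a\in N_a$ with $l$th coordinate 1. Then $h_a=e_l-d_a\in H$ and $Z^{(a)}e_l=Z^{(a)}h_a$. So in group $a$ we may replace $R\xi+Ue_l$ by $R\xi+Uh_a$, which lies in $H$. Even if $I$ and this vector are revealed, the chi-square divergence is only

$$4\rho\{\cosh(\|h_a\|^2/R^2)-1\}\le C\rho R^{-4}\le C\rho^{1+4/r}.$$

This is $o(1/m)$ if $\rho=o(m^{-r/(r+4)})$.

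*Type 2.* Let $2\le r<4$. Choose $\alpha\in(1,2)$ with $1-\alpha/r<\theta+\delta$, and take $\mu$ and $\nu$ from Lemma 3. Put $\pi=4\rho/\nu(\{\pm e_l\})$ and $Q=(c/\rho)^{1/(r-\alpha)}$.

Start from $(1-\pi)\delta_0+\pi\mu$ and $(1-\pi)\delta_0+\pi\nu$, which give the same law of the data. Obtain $P_0$ and $P_1$ by moving all mass outside the ball of radius $Q$ to the origin. Their $r$th moments are at most $C\rho Q^{r-\alpha}\le1$ for small $c$. The total variation distance is at most

$$C\rho Q^{-\alpha}\le C\rho^{r/(r-\alpha)}=o(1/m).$$

*Example 3 with $1<r<2$.* We use a bivariate Cauchy law of the kind described by Ferguson (1962). Let $\xi_1$ and $\xi_2$ be independent standard Cauchy variables. Let $k_R$ be the density of $R(\xi_1+\xi_2,\xi_1-\xi_2)/2$, and let $k_R^0$ be the law of $(R\xi_1,0)$. For $|z|\le1$, the variable $x_1+zx_2$ is Cauchy with scale $R$ under both laws. Hence $k_R\equiv k_R^0$. Also $k_R(x)\ge cR^{-2}(1+\|x\|/R)^{-4}$.

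Let $b$ be an even Schwartz probability density on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$. Let $\chi$ be an even real Schwartz function whose Fourier transform equals 1 on $[-1,1]$. For $R\ge1$, write $b_R=R^{-1}b(\cdot/R)$ and define $\chi_R$ likewise. With $\Delta=(\delta_1+\delta_{-1})/2-\delta_0$, put $\tau_R=b_R\otimes(\chi_R*\Delta)$.

The Fourier transforms of $\tau_R$ and $b_R\otimes\Delta$ agree at $(t,zt)$ whenever $|z|\le1$. So $\tau_R\equiv b_R\otimes\Delta$. Since $\Delta$ is a second difference, $|\tau_R|\le C_0R^{-2}k_R$ for a constant $C_0$. It follows that

$$b_R\otimes\delta_0+C_0R^{-2}k_R^0\ \equiv\ b_R\otimes\tfrac12(\delta_1+\delta_{-1})+(C_0R^{-2}k_R-\tau_R),$$

and all four summands are nonnegative.

Multiply both sides by $4\rho$ and complete them to probability measures with an atom at the origin. In the second summand on each side, move the mass outside the ball of radius $Q$ to the origin. The resulting laws $P_0$ and $P_1$ have $r$th moments at most $C\rho(R^r+Q^{r-1}/R)$. The total variation distance between the laws of $Y_i$ is at most $C\rho/(RQ)$.

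Take $R=(c/\rho)^{1/r}$ and $Q=R^{(r+1)/(r-1)}$. The moment bound holds for small $c$, and the distance is at most $C\rho^{(r+1)/(r-1)}$. This proves the lower bound in Theorem 4(b).

Finally, in each of these four constructions the $r$th moments can be made as small as we wish by reducing $c$. Add independent normal variables with a small fixed variance to the coordinates other than $l$. This keeps both laws in $\mathcal P_r$ and gives those effects strength bounded away from zero. It cannot increase the distance between the laws of the data, which justifies the remark on exact recovery after Theorem 3. ∎
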